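# PROPAGATION OF BELIEF FUNCTIONS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## I. Abstract and Introduction

In this paper, we give a short proof of the theorem of Shenoy, Shafer and Mellouli¹ that belief functions in a qualitative Markov tree can be combined by local computations (their Theorem 4.1). The proof starts from the definitions and places no restriction on the partitions or on the belief functions they carry. It rests on one fact: if a block is chosen from the partition at each node, and the blocks at neighboring nodes meet, then all the chosen blocks have a point in common. From this, the propagation formula follows as an identity between sets. Probabilities are taken only at the end.

The original proof invokes three theorems on qualitative conditional independence, for which the reader is sent to Shafer² and to Shafer, Shenoy and Mellouli³. The later axiomatic treatment of Shenoy and Shafer⁴ concerns frames that are products of variables. For arbitrary partitions, the simplest treatment we know is that of Kohlas⁵˒⁶. It develops a calculus of independence statements, together with one law for combination and another for coarsening, and applies these to the tree. The proof given here needs neither the calculus nor the two laws. It uses the Markov hypothesis in a single step.

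The ingredients are old ideas. The fact about blocks is the partition form of a result in database theory, that an acyclic join dependency follows from its multivalued dependencies (Beeri, Fagin, Maier and Yannakakis⁷). Our set identity is analogous to the semijoin computations of Yannakakis⁸, and Spies⁹ has already related multivalued dependencies to qualitative Markov trees. Conditioning a random set on being non-empty goes back to Dempster¹⁰, and the operator $\sigma$ below is Shafer's² outer reduction. Our contribution is to assemble these ideas into a direct proof. None of the cited results is assumed.

Section II expresses coarsening and combination in terms of random sets. Section III proves the fact about blocks, and Section IV proves the theorem. Section V compares the argument with the earlier ones.

## II. Belief Functions

Let $\Theta$ be a non-empty set, the *frame*. We take it to be finite, as is implicit in the original paper; this serves only to keep the probabilities elementary. A *belief function* has the form $\mathrm{Bel}(A)=\Pr[S\subseteq A]$, where $S$ is a random non-empty subset of $\Theta$, said to *represent* Bel. To form the *orthogonal sum* $\mathrm{Bel}_1\oplus\dots\oplus\mathrm{Bel}_m$ by Dempster's rule, one intersects independent representatives and conditions on the intersection being non-empty. The sum exists when this event has positive probability.

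We call the elements of a partition $\wp$ of $\Theta$ its *blocks*, and we write $\wp^*$ for the collection of unions of blocks. Bel is *carried* by $\wp$ if its representative takes values in $\wp^*$. The *coarsening* of any Bel to $\wp$ is given by

$$\mathrm{Bel}_\wp(A)=\mathrm{Bel}\big(\cup\{P\in\wp\mid P\subseteq A\}\big).$$

Here we identify a belief function on the frame $\wp$ with its vacuous extension to $\Theta$. Dempster's rule is unaffected, because the correspondence between subsets of $\wp$ and members of $\wp^*$ preserves intersections and the empty set.

For $A\subseteq\Theta$, let $\sigma_\wp A$ be the union of the blocks of $\wp$ that meet $A$. It is the smallest member of $\wp^*$ containing $A$. For a random subset $R$ that may be empty, put

$$\mathrm{Bel}[R](A)=\Pr[R\subseteq A\mid R\neq\emptyset].$$

This belief function exists when $\Pr[R\ne\emptyset]>0$. The definitions of coarsening and combination now read

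$$\mathrm{Bel}[R]_\wp=\mathrm{Bel}[\sigma_\wp R] \tag{2.1}$$

and, for independent $R_1,\dots,R_m$,

$$\mathrm{Bel}[R_1]\oplus\dots\oplus\mathrm{Bel}[R_m]=\mathrm{Bel}[R_1\cap\dots\cap R_m]. \tag{2.2}$$

In each formula, one side exists exactly when the other does.

To check (2.1), note that $\sigma_\wp R$ is empty exactly when $R$ is, and that both sides, evaluated at $A$, are the conditional probability that every block meeting $R$ lies in $A$. To check (2.2), first condition on every $R_i$ being non-empty. (If this has probability zero, neither side exists.) The $R_i$ remain independent and now represent the $\mathrm{Bel}[R_i]$. Dempster's rule conditions further on $R_1\cap\dots\cap R_m\ne\emptyset$. This event implies the first, so the result is the same as conditioning on it alone.

## III. Qualitative Markov Trees

Two partitions $\wp'$ and $\wp''$ are *qualitatively conditionally independent* given $\wp$, written $[\wp',\wp'']\dashv\wp$, if $P\cap P'\cap P''\neq\emptyset$ whenever a block $P\in\wp$ meets both $P'\in\wp'$ and $P''\in\wp''$.

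Let $T=(J,E)$ be a finite tree with a partition $\wp_j$ of $\Theta$ at each node $j$. For $K\subseteq J$, let $\wp_K$ be the partition whose blocks are the non-empty sets $\cap\{P_j\mid j\in K\}$ with $P_j\in\wp_j$. In particular, $\wp_\emptyset=\{\Theta\}$. We call $T$ a *qualitative Markov tree* if

$$[\wp_{J_1},\wp_{J_2}]\dashv\wp_{J_3} \tag{3.1}$$

for all disjoint $J_1,J_2,J_3\subseteq J$ such that every path from $J_1$ to $J_2$ passes through $J_3$. When $J_1$ is empty, (3.1) holds trivially.

**Lemma 3.1** Let $T$ be a qualitative Markov tree. Choose a block $P_j\in\wp_j$ for each $j\in J$, and suppose $P_i$ meets $P_j$ for every edge $(i,j)$. Then $\cap\{P_j\mid j\in J\}\ne\emptyset$.

**Proof:** Let $U$ be a largest connected set of nodes whose chosen blocks have a common point. It is non-empty, since a single node qualifies. If $U\ne J$, take an edge $(i,j)$ with $j\in U$ and $i\notin U$, and put $Q=\cap\{P_u\mid u\in U-\{j\}\}$. Since $U$ is connected and $T$ is a tree, every path from $U-\{j\}$ to $i$ passes through $j$. Now $P_j$ meets both $Q$ and $P_i$, so (3.1), applied to $U-\{j\}$, $\{i\}$ and $\{j\}$, gives $Q\cap P_j\cap P_i\ne\emptyset$. Thus $i$ can be added to $U$, a contradiction. Q.E.D.

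## IV. Propagating Belief Functions in Qualitative Markov Trees

Suppose each node $j$ has a belief function $\mathrm{Bel}_j$. For a subtree $W$ of $T$, including $T$ itself, write $\mathrm{Bel}^W$ for the orthogonal sum of the belief functions at the nodes of $W$. Let $V_n$ be the set of neighbors of a node $n$. For $k\in V_n$, let $T_{k,n}$ be the component containing $k$ after $n$ is deleted, and let $J_{k,n}$ be its set of nodes.

**Theorem 4.1** (Shenoy, Shafer and Mellouli¹) Suppose $T$ is a qualitative Markov tree and each $\mathrm{Bel}_j$ is carried by $\wp_j$. Then, for every node $n$,

$$(\mathrm{Bel}^T)_{\wp_n}=\mathrm{Bel}_n\oplus\Big(\oplus\big\{\big((\mathrm{Bel}^{T_{k,n}})_{\wp_k}\big)_{\wp_n}\mid k\in V_n\big\}\Big), \tag{4.1}$$

and one side exists exactly when the other does.

**Proof:** Represent the $\mathrm{Bel}_j$ by independent random sets $S_j\in\wp_j^*$. Put

$$X=\cap\{S_j\mid j\in J\},\qquad X_k=\cap\{S_j\mid j\in J_{k,n}\},$$

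and write $\sigma_j$ for $\sigma_{\wp_j}$. We claim that, for every value of the $S_j$,

$$\sigma_nX=S_n\cap\big(\cap\{\sigma_n\sigma_kX_k\mid k\in V_n\}\big). \tag{4.2}$$

The right side belongs to $\wp_n^*$ and contains $X$, so it contains $\sigma_nX$.

Conversely, let $P_n$ be a block of $\wp_n$ contained in the right side. For each $k\in V_n$, it meets $\sigma_kX_k$, so there is a point $\theta_k\in X_k$ whose block in $\wp_k$ meets $P_n$. For $j\in J_{k,n}$, let $P_j$ be the block of $\wp_j$ containing $\theta_k$. Then $P_j\subseteq S_j$, because $\theta_k\in S_j\in\wp_j^*$; also $P_n\subseteq S_n$. The blocks at the ends of an edge of $T_{k,n}$ share the point $\theta_k$, and $P_k$ meets $P_n$ by the choice of $\theta_k$. By Lemma 3.1, all the blocks have a common point. This point lies in $P_n\cap X$, so $P_n\subseteq\sigma_nX$. This proves (4.2).

Now apply $\mathrm{Bel}[\,\cdot\,]$ to (4.2). The sets $S_n$ and $\sigma_n\sigma_kX_k$, $k\in V_n$, depend on disjoint groups of the $S_j$ and are therefore independent. Hence (2.1) and (2.2) give

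$$\mathrm{Bel}[X]_{\wp_n}=\mathrm{Bel}_n\oplus\Big(\oplus\big\{\big(\mathrm{Bel}[X_k]_{\wp_k}\big)_{\wp_n}\mid k\in V_n\big\}\Big),$$

where one side exists exactly when the other does. By (2.2), $\mathrm{Bel}[X]=\mathrm{Bel}^T$ and $\mathrm{Bel}[X_k]=\mathrm{Bel}^{T_{k,n}}$, so this is (4.1). Q.E.D.

The distributed scheme follows as in the original paper. For neighbors $j$ and $i$, define the message $\mathrm{Bel}_{j\to i}=((\mathrm{Bel}^{T_{j,i}})_{\wp_j})_{\wp_i}$. Then (4.1) becomes

$$(\mathrm{Bel}^T)_{\wp_n}=\mathrm{Bel}_n\oplus\big(\oplus\{\mathrm{Bel}_{k\to n}\mid k\in V_n\}\big). \tag{4.3}$$

A subtree inherits (3.1), because the path between two of its nodes is the same as in $T$. So we may apply the theorem to $T_{j,i}$ at the node $j$ and coarsen to $\wp_i$, obtaining

$$\mathrm{Bel}_{j\to i}=\Big(\mathrm{Bel}_j\oplus\big(\oplus\{\mathrm{Bel}_{k\to j}\mid k\in V_j-\{i\}\}\big)\Big)_{\wp_i}. \tag{4.4}$$

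Formulae (4.3) and (4.4) are the two rules of the scheme.

## V. Conclusion

Besides elementary properties of coarsening and Dempster's rule, like those in Section II, the earlier route to (4.1) requires four results:

(a) Coarsening distributes over the sum of two belief functions carried by conditionally independent partitions.

(b) A coarsening can be routed through a separating partition.

(c) All the branches at a node are jointly conditionally independent given that node.

(d) Statement (a) extends to any number of terms, one of them carried by the conditioning partition itself.

The first three are Theorems 3.1, 3.2 and 3.3 of Shenoy, Shafer and Mellouli¹. The fourth is used there tacitly, and it takes a further induction and rules for regrouping independence statements. Kohlas⁶ proves the set versions of (a) and (b) in his Theorem 2, by two separate arguments, each comparable to our proof of (4.2).

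In the present proof, Lemma 3.1 takes about the work of (c) alone, and the choice of the points $\theta_k$ replaces (a), (b) and (d) together. We never need to define conditional independence for more than two partitions.

The saving remains if (c) is taken as the definition of a Markov tree. Only the appeal to (3.1) in Lemma 3.1 changes. Take $\theta\in Q\cap P_j$ and $\theta'\in P_i\cap P_j$. For the branch at $j$ that contains $i$, choose the block of its partition containing $\theta'$; for every other branch, choose the block containing $\theta$. All these blocks meet $P_j$, and $U$ misses the branch containing $i$, so (c) gives a point of $Q\cap P_j\cap P_i$.

Finally, the axiomatic proof for product frames⁴ does not by itself yield Theorem 4.1. It passes each message through the variables that two nodes share, and the analogous step fails for partitions. For example, $\{\{1\},\{2,3\}\}$ and $\{\{1,2\},\{3\}\}$ form a qualitative Markov tree with two nodes. Their only common coarsening is $\{\Theta\}$, yet certainty in $\{1\}$ at the first node must produce certainty in $\{1,2\}$ at the second. One can encode a tree of partitions in a product frame, with a variable for each node and a compatibility constraint for each edge. But the correctness of that encoding is exactly Lemma 3.1, and once the lemma is available, (4.2) finishes the proof without the axioms.
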